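# Learning with Negative Guarantees: The Circuit Complexity of Regular Search Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logical specification of a learning task usually allows many outputs for each input. There are learners that converge to a correct model if one exists in a chosen complexity class, but they cannot tell whether it does. We study this question for string labeling tasks specified in monadic second-order logic.

If outputs can be checked in AC⁰, we give a decidable classification. Every solvable task has a model in uniform AC⁰, or has one in uniform ACC⁰ but none in AC⁰, or is NC¹-hard. The algorithm constructs a model that is correct on all sizes, and its negative answers for AC⁰ exclude even non-uniform circuits of subexponential size. This extends the classification of regular languages by Barrington, Compton, Straubing and Thérien to search problems.

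We then show that the checking assumption cannot be dropped. Once the specification may count modulo a prime, the existence of an AC⁰ model is undecidable, although the entire task is described by one finite automaton.

## 1. Introduction

A model can only be learned if it exists. When a learner fails on a task, we would like to know whether to keep searching or to move to a stronger class of models.

Jordan and Kaiser (2016) ask for a systematic way to determine the kind of model that a task requires. They represent models by logical queries and prove a positive guarantee: if a specification has a solution in a class such as uniform AC⁰, their learner converges to one. Their negative answers concern one fixed outline of a query at a time. If the class contains no solution, the learner keeps running.

For tasks on graphs, Trakhtenbrot's theorem makes this unavoidable. On strings there is reason to expect more, since it is decidable whether a regular language is in AC⁰ (Barrington, Compton, Straubing, & Thérien, 1992). However, a specification is a relation. It may ask for some accepting run of an automaton or some proper coloring, and a lower bound must then defeat every way of choosing among the outputs. This includes ways that no automaton can describe, and some tasks are in AC⁰ only because such choices are available.

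We show that the answer depends on how hard it is to *check* an output. Our first result is a finite test that applies to any specification in monadic second-order logic and any class of groups that models may use as gates. If the specification passes, we construct a uniform model. If it fails, then solving and checking together suffice to multiply in a group outside the class. For tasks that can be checked in AC⁰ or AC⁰[p], this decides unconditionally whether they can be solved in that class.

Our second result concerns tasks that the model cannot check. Here the existence of an AC⁰ model is undecidable. A constant-depth circuit cannot compute a sum modulo $p$, but it can write out the summands if it has enough room. Solvability therefore depends on inequalities between products of lengths, and these can simulate a counter machine.

Section 2 gives the background. Section 3 presents the test and the classification (Theorems 1 and 2), and Section 4 proves undecidability (Theorem 3). Section 5 applies the results to some learning tasks.

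### 1.1 Related Work

The circuit complexity of regular languages was classified by Barrington (1989), Barrington and Thérien (1988) and Barrington et al. (1992). Göller and Manuel (2026) study their circuit size. Cadilhac, Krebs, Ludwig, and Paperman (2015) treat functions computed by deterministic transducers. In all these settings the output is determined by the input.

Lhote, Michielini, and Skrzypczak (2019, 2024) study the choice of outputs for regular relations within fragments of monadic second-order logic. Balliu et al. (2019) decide the distributed complexity of locally checkable labelings of paths. Neither setting gives lower bounds for circuits, which can use arithmetic and move information between distant positions.

We use several known ideas. The first component of our test is the computation of pointlike sets by Henckell (1988), in the form given for classes of groups by van Gool and Steinberg (2019). Lemma 2 follows the induction scheme of Place and Zeitoun (2016). Lemma 1 is a variant of the coin tossing of Cole and Vishkin (1986), Lemma 3 is classical (cf. Montague & Plemmons, 1969), and Lemma 4 combines randomization (Kilian, 1988) with the derandomization of Ajtai and Ben-Or (1984). The new part of the test is its second component, which records the transitions that a circuit can find, together with the matching lower bound. The dependence of a parity task on the number of output bits, which we exploit in Section 4, appears in the parity halving problem of Bene Watts, Kothari, Schaeffer, and Tal (2019).

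## 2. Background in Logic and Circuit Complexity

We refer to Straubing (1994) for automata, logic and circuits.

### 2.1 Specifications

Fix finite alphabets $A$ and $B$. A string of length $N$ is an ordered structure on $\{0,\dots,N-1\}$ with a monadic predicate for each letter. A *model* is a length-preserving function $f\colon A^+\to B^+$. We view a pair $(w,v)$ of strings of equal length as a string over $A\times B$.

**Definition 1.** A *regular specification* is a finite set $S=\{(\Phi_i,\Psi_i)\}$ of pairs of monadic second-order (MSO) sentences, with $\Phi_i$ over $A$ and $\Psi_i$ over $A\times B$. A model $f$ is *correct on* $w$ if
$$w\models\Phi_i\implies (w,f(w))\models\Psi_i\qquad\text{for all } i.$$
It is a *solution* if it is correct on every $w$. For a complexity class $\mathcal C$, we call $S$ *$\mathcal C$-checkable* if each $\Psi_i$ defines a language in $\mathcal C$.

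These are the unrestricted specifications of Jordan and Kaiser, for MSO sentences and queries that extend a string by monadic predicates. They describe exactly the length-preserving relations recognized by finite automata. If the $\Psi_i$ are first-order, then $S$ is AC⁰-checkable. We never restrict the $\Phi_i$.

**Example 1.** In our running example, the input is a binary string and $B$ is the disjoint union of $\mathbb Z_2$ and $\mathbb Z_3$. The model must output either all prefix sums modulo 2 or all prefix sums modulo 3, and its choice may depend on the input. A first-order sentence checks this by inspecting the first position and all pairs of adjacent positions.

### 2.2 Classes of Models

Circuits have negations and unbounded AND and OR gates, and their size is the number of wires. Letters are encoded by a fixed number of bits. The *word problem of length $n$* of a finite group is to multiply $n$ given elements.

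A *group class* $\mathbf H$ is a nonempty class of finite groups closed under subgroups, quotients and extensions. The class $\mathrm{AC}^0[\mathbf H]$ is given by constant-depth, polynomial-size circuits with gates for the word problems of finitely many groups in $\mathbf H$. The trivial groups, $p$-groups, solvable groups and all groups give AC⁰, AC⁰[p], ACC⁰ and NC¹, respectively. Throughout, $p$ is a prime.

We write $\mathrm{FO}[\mathbf H]$ for first-order logic with $<$, $+$, $\times$ and quantifiers that multiply a definable sequence of elements of a group in $\mathbf H$. It captures uniform $\mathrm{AC}^0[\mathbf H]$ (Barrington, Immerman, & Straubing, 1990). An $\mathrm{FO}[\mathbf H]$ *query* defines a model by giving, for each $b\in B$, a formula for the positions labeled $b$.

We use the following results.

- **(F1)** First-order logic with arithmetic can define the cardinality of any definable set of $O(\log N)$ positions (Durand, Lautemann, & More, 2007).
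- **(F2)** AC⁰ circuits can distinguish strings with at least a $3/4$ fraction of ones from strings with at most a $1/4$ fraction (Ajtai, 1983).
- **(F3)** For distinct primes $p,p'$, depth-$d$ circuits with modulo-$p$ gates need size $2^{\Omega(n^{1/2d})}$ to add $n$ bits modulo $p'$ (Smolensky, 1987).
- **(F4)** The word problem of each non-solvable group is NC¹-complete under AC⁰ reductions (Barrington, 1989).
- **(F5)** There is a constant $c_0$ with the following property. Take a circuit of depth $d$ and size $\sigma$ without group gates, and let $\tau=\lceil\log_2 4\sigma\rceil$. Independently leave each variable free with probability $(c_0\tau)^{-d}$, and otherwise fix it to a random bit. With probability at least $3/4$, every output then has a decision tree of depth at most $\tau$. This is the switching lemma applied layer by layer (Håstad, 1986; Beame, 1994).

A group is *$\mathbf H$-perfect* if it has no nontrivial quotient in $\mathbf H$. Every finite group $G$ has a least normal subgroup $K$ with $G/K\in\mathbf H$, called its *residual*. The residual is $\mathbf H$-perfect. Indeed, the residual $K'$ of $K$ is characteristic in $K$, hence normal in $G$, and $G/K'\in\mathbf H$ by closure under extensions.

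## 3. Deciding Whether a Model Exists

In this section we fix a regular specification $S$ and a group class $\mathbf H$. Checkability is not assumed until Theorem 2.

### 3.1 The Test

Let $\alpha\colon A^*\to M$ be a morphism to a finite monoid that recognizes every $\Phi_i$. Let $(Q,q_{\rm in},\delta)$ be the product of the minimal deterministic automata for the $\Psi_i$. We can compute a set $F\subseteq M\times Q$ such that $v$ is a correct output for $w$ exactly if
$$\big(\alpha(w),\ \delta(q_{\rm in},(w,v))\big)\in F.$$

Let $\Gamma$ be the finite monoid of pairs $x=(P_x,r_x)$ with $\emptyset\ne P_x\subseteq M$ and $r_x\subseteq Q\times Q$. Sets are multiplied elementwise and relations are composed from left to right. Intuitively, $x$ describes what a model achieves on part of the input. It knows that the $\alpha$-value is in $P_x$, and it can find an output for each transition in $r_x$. Full information is described by the morphism
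$$\gamma(u)=\Big(\{\alpha(u)\},\ \{(q,q')\mid \delta(q,(u,v))=q'\text{ for some }v\in B^{|u|}\}\Big).$$

A *subgroup* of $\Gamma$ is a subsemigroup that is a group. Its identity $e$ may be any idempotent. For a subgroup $K$, define
$$\mathrm{Fix}(K)=\{(z,z)\mid z\,r_g\,z\text{ for all }g\in K\},\qquad K^\sharp=\Big(\bigcup_{g\in K}P_g,\ \ r_e\,\mathrm{Fix}(K)\,r_e\Big).$$
This expresses the cost of being unable to multiply in $K$. The product remains unknown, and only transitions through a state fixed by all of $K$ remain available. Note that $eK^\sharp=K^\sharp=K^\sharp e$.

A subset of $\Gamma$ is *closed* if it is closed under products and contains $K^\sharp$ for every $\mathbf H$-perfect subgroup $K$ that it contains. We write $\langle X\rangle$ for the least closed set containing $X$.

Circuits know the length of their input, and we account for this by working with blocks. Since the subsets of $\Gamma$ form a finite semigroup, there is $\lambda\ge1$ with $\gamma(A^\lambda)=\gamma(A^{2\lambda})$. Let $\Sigma=\gamma(A^\lambda)$. Then $\gamma(A^{m\lambda})=\Sigma$ for all $m\ge1$.

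**Definition 2.** An element $x\in\Gamma$ is *good* if there is a state $q$ with $q_{\rm in}\,r_x\,q$ and $P_x\times\{q\}\subseteq F$. We say that $S$ *passes the $\mathbf H$-test* if the following elements are all good:
$$\gamma(u)\quad(0<|u|<\lambda),\qquad\qquad x\gamma(u)\quad(x\in\langle\Sigma\rangle,\ 0\le|u|<\lambda).$$

The test is effective whenever membership in $\mathbf H$ is decidable.

**Example 2.** In Example 1 we can take $M$ trivial. The states are $q_{\rm in}$, the elements of $\mathbb Z_2$ and $\mathbb Z_3$, and a rejecting sink. For $\lambda=5$ we get $\Sigma\cong\mathbb Z_6$. If $\mathbf H$ is trivial, this group is $\mathbf H$-perfect and fixes only the sink, so the test fails. If $\mathbf H$ consists of the 2-groups, we can apply $\sharp$ to the subgroup of order 3. This removes the transitions into $\mathbb Z_3$ and keeps those into $\mathbb Z_2$. Nothing else is lost, so the test passes. By symmetry it also passes for the 3-groups.

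### 3.2 Constructing a Model

We first use arithmetic to break symmetry.

**Lemma 1.** *For every $k$ there are $k'$ and a first-order formula with arithmetic that cuts any given set $I$ of at least $k$ positions into consecutive pieces, each with between $k$ and $k'$ elements.*

*Proof.* We first obtain pieces of size 2 or 3. Let $I=\{y_1<\dots<y_m\}$ with $m\ge2$, and let $h_i$ be the most significant bit position where $y_i$ and $y_{i+1}$ differ. Bit $h_i$ of $y_{i+1}$ is 1 and bit $h_{i+1}$ of $y_{i+1}$ is 0, so $h_i\ne h_{i+1}$.

Cut after $y_i$ whenever $1<i<m-1$ and $h_{i-1}<h_i>h_{i+1}$. Every piece has at least two elements. Inside a piece the $h_i$ first decrease and then increase, so the piece has $O(\log N)$ elements. By (F1) we can number them and cut the piece into pairs, ending with a triple if necessary.

Now repeat this on the first elements of the pieces, for a total of $j$ rounds with $2^j\ge k$. Stop early if only one piece remains. This proves the lemma with $k'=3^j$. ∎

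For $X\subseteq\Gamma$, an *$X$-sequence* is a nonempty set $I$ of positions with labels $x_1,\dots,x_m\in X$, listed in increasing order of position. A *solver for $X$* is a tuple of $\mathrm{FO}[\mathbf H]$ formulas, using predicates for $I$ and the labels, that defines the following on every $X$-sequence:

1. a *value* $x\in\langle X\rangle$ with $P_{x_1}\cdots P_{x_m}\subseteq P_x$;
2. for each $(q,q')\in r_x$, states $q=q_0,q_1,\dots,q_m=q'$ with $q_{i-1}\,r_{x_i}\,q_i$ for all $i$.

The pair $(q_{i-1},q_i)$ is stored at the $i$th element of $I$.

**Lemma 2.** *Every nonempty $X\subseteq\Gamma$ has a solver.*

*Proof.* Sequences of bounded length are solved by table lookup, with their product as the value. Solvers can also be composed. Suppose that we definably cut a sequence into factors, solve each factor, and write its value at its first position. A solver for this new sequence assigns a transition to each factor, and the solver for that factor supplies the remaining states. The inclusion in item 1 is preserved. Since $I$ is an arbitrary predicate, composition is just substitution of formulas with parameters.

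*Groups.* Suppose that $X=G$ is a subgroup with identity $e$ and residual $K$. Fix coset representatives, with $e$ representing $K$. Since $G/K\in\mathbf H$, we can define the representative $t_i$ of $Kx_1\cdots x_i$ for every $i$. Put $t_0=e$ and $k_i=t_{i-1}x_it_i^{-1}\in K$. We take the value $K^\sharp t_m$. Item 1 holds because $x_1\cdots x_m\in Kt_m$.

Let $(q,q')$ belong to the relation of this value. There is $z$ with $(z,z)\in\mathrm{Fix}(K)$ and $q\,r_e\,z\,r_{t_m}\,q'$. For each representative $t$ we have $(z,z)\in r_e=r_tr_{t^{-1}}$, so we can fix $y_t$ with $z\,r_t\,y_t\,r_{t^{-1}}\,z$. Set $q_0=q$, $q_m=q'$ and $q_i=y_{t_i}$ for $0<i<m$. For every $i$,
$$q_{i-1}\ r_{t_{i-1}^{-1}}\ z\ r_{k_i}\ z\ r_{t_i}\ q_i .$$
Since $t_{i-1}^{-1}k_it_i=x_i$, this gives item 2.

*Single letters.* Suppose that $X=\{x\}$, and choose $k\geq 1$ with $x^k$ idempotent. Then $G=\{x^i\mid i\ge k\}$ is a group contained in $\langle X\rangle$. Sequences shorter than $k$ are solved by lookup. We cut the others by Lemma 1, multiply each piece, and apply the solver for $G$.

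*The general case.* We use lexicographic induction on $(|\langle X\rangle|,|X|)$, and may assume $|X|\ge2$. If $x\langle X\rangle=\langle X\rangle=\langle X\rangle x$ for all $x\in X$, then multiplication by any $x\in X$ on either side permutes $\langle X\rangle$. The semigroup generated by $X$ is then finite and cancellative. It is therefore a group, and we are done.

Suppose next that $X'=x\langle X\rangle$ is a proper subset of $\langle X\rangle$ for some $x\in X$. Every right ideal of $\langle X\rangle$ is closed, because $K^\sharp=eK^\sharp$. Hence $\langle X'\rangle=X'$ and $\langle\{x\}\rangle\subseteq\{x\}\cup X'$. By induction, both $X'$ and $Y=X\setminus\{x\}$ have solvers.

Cut the sequence into maximal runs over $\{x\}$ and over $Y$, and solve each run. Multiply the value of each $x$-run by that of the following $Y$-run, if there is one. These products lie in $X'$, so we can solve the sequence that they form, if it is nonempty. At most three values remain: this one, that of an initial $Y$-run, and that of a final $x$-run. We multiply them.

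The case $\langle X\rangle x\ne\langle X\rangle$ is symmetric and uses $K^\sharp=K^\sharp e$. ∎

### 3.3 Excluding All Models

We now show that the losses recorded by $\sharp$ are unavoidable. We need to know what a group of relations looks like.

Let $K$ be a subgroup of $\Gamma$ with identity $e$, and let $Z=\{z\mid z\,r_e\,z\}$. The relation $r_e$ is a preorder on $Z$. We write $[z]$ for its equivalence classes and $\le$ for the induced partial order.

**Lemma 3.**

1. *If $q\,r_e\,q'$, then $q\,r_e\,z\,r_e\,q'$ for some $z\in Z$.*
2. *The group $K$ acts on the classes by order automorphisms, in such a way that $z\,r_g\,z'\iff[z]g\le[z']$ for all $z,z'\in Z$.*

*Proof.* Since $r_e=r_e^{|Q|+2}$, there is an $r_e$-path from $q$ to $q'$ that repeats an inner state. This proves item 1.

Let $z\in Z$ and $g\in K$. Item 1 and $r_e=r_gr_er_{g^{-1}}$ give $y\in Z$ with $z\,r_g\,y\,r_{g^{-1}}\,z$. If $z\,r_g\,z'$, then $y\,r_{g^{-1}}\,z\,r_g\,z'$ and so $y\,r_e\,z'$. Conversely, $y\,r_e\,z'$ implies $z\,r_g\,z'$. Thus $[y]$ is the least class that $r_g$ reaches from $z$, and we set $[z]g=[y]$.

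This map is well defined and monotone because $r_er_g=r_g$, and $e$ acts as the identity. By item 1, $z\,r_{gh}\,z'$ holds exactly if $z\,r_g\,z''\,r_h\,z'$ for some $z''\in Z$. By monotonicity this is equivalent to $([z]g)h\le[z']$. Hence $[z](gh)=([z]g)h$. ∎

Let $\mathcal L$ be the finite set of simple quotients of $\mathbf H$-perfect subgroups of $\Gamma$. No group in $\mathcal L$ belongs to $\mathbf H$.

**Definition 3.** The specification $S$ is *$\mathbf H$-hard* if there is a constant $c$ with the following property. For every $n\ge2$ and every model $f$ that is correct on all inputs of length at most $n^c$, some group in $\mathcal L$ has its word problem of length $n$ computed by a circuit of depth at most $c$ and size at most $n^c$, with gates for $f$ and the $\Psi_i$.

**For the rest of this subsection, assume that $S$ is not $\mathbf H$-hard.** We will prove that it passes the test.

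For each $j\ge1$, choose $n_j$ and $f_j$ that violate Definition 3 for $c=j$. All lengths, distributions and circuits below are sequences indexed by $j$, and we usually omit this index. *Polynomial* means at most $n_j^c$ for a constant $c$. Limits are taken along a fixed nonprincipal ultrafilter on the indices, so they always exist in $[0,\infty]$. A probability $\pi$ is *negligible* if $\lim n^c\pi=0$ for every $c$.

A circuit is *efficient* if it has constant depth and polynomial size, with gates for $f_j$ and the $\Psi_i$. By our choice, an efficient circuit computes the word problem of length $n_j$ of a group in $\mathcal L$ for only finitely many $j$. Efficient circuits can compute $\delta$. In each minimal automaton, a fixed prefix reaches any given starting state, and finitely many suffixes identify the final state.

A *source* is a distribution on strings of polynomial length. An *experiment* on a source $D$ is an efficient circuit that receives polynomially many independent samples of $D$. It also receives an independent auxiliary input from an arbitrary source, which need not be efficiently samplable. We write $D\approx D'$ if every experiment with one output bit has the same limiting acceptance probability on $D$ and $D'$. This is an equivalence relation with two further properties.

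- **(E1)** If $D\approx D'$, then the output distributions of any experiment on $D$ and on $D'$ are also related by $\approx$.
- **(E2)** If $D\approx D'$ and an experiment accepts with negligible probability on $D$, then it does so on $D'$.

For (E1), compose experiments. For (E2), let $\pi$ and $\pi'$ be the two probabilities and suppose $\lim n^c\pi'>0$. The disjunction of $n^c$ repetitions accepts with probability at most $n^c\pi$ on $D$ and at least $1-\exp(-n^c\pi')$ on $D'$. These bounds have limit zero and a positive limit, respectively.

For a group $K$ and $g\in K$, let $W_g$ be the uniform distribution on tuples in $K^n$ with product $g$.

**Lemma 4.** *If $K$ is an $\mathbf H$-perfect subgroup of $\Gamma$, then $W_g\approx W_h$ for all $g,h\in K$.*

*Proof.* Write $g\sim h$ if $W_g\approx W_h$. Multiplying the first entry on the left by $a$ and the last on the right by $b$ turns $W_g$ into $W_{agb}$. By (E1), $\sim$ is a congruence.

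For each inequivalent pair, choose an experiment that distinguishes it. Let $\nu(g)$ be the vector of limiting acceptance probabilities of these experiments on $W_g$. Then $\nu(g)=\nu(h)$ exactly if $g\sim h$.

Given $g_1,\dots,g_n$ with unknown product $g$, choose $h_1,\dots,h_{n-1}$ uniformly and put $h_0=h_n=e$. The tuple $(h_{i-1}^{-1}g_ih_i)_i$ has distribution $W_g$, so we can run the experiments on $W_g$. For infinitely many $j$, all their acceptance probabilities are within any prescribed constant of their limits. For these $j$, constantly many repetitions identify $\nu(g)$ with probability at least $0.99$.

Repeat this procedure $O(n)$ times. By a Chernoff bound and a union bound over the $|K|^n$ inputs, we can fix all random and auxiliary inputs so that at least $3/4$ of the answers are always correct. By (F2), an efficient circuit computes the product in $K/{\sim}$ for infinitely many $j$. If $K/{\sim}$ were nontrivial, it would have a simple quotient in $\mathcal L$. Lifting letters to $K$ would solve the word problem of that quotient, a contradiction. ∎

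**Definition 4.** An element $x\in\Gamma$ is *forced at* a polynomial length $\ell$ if there are sources $D_s$, for $s\in P_x$, such that:

- (a) $D_s$ is supported on strings $u\in A^\ell$ with $\alpha(u)=s$;
- (b) $D_s\approx D_{s'}$ for all $s,s'\in P_x$;
- (c) if $(q,q')\notin r_x$, then every experiment that receives one sample $u$ of a source $D_s$ has negligible probability of outputting $v$ with $\delta(q,(u,v))=q'$.

A constant source shows that $\gamma(u)$ is forced at $|u|$.

**Lemma 5.** *If $x$ is forced at $\ell$ and $y$ is forced at $\ell'$, then $xy$ is forced at $\ell+\ell'$.*

*Proof.* For $s\in P_xP_y$, fix a factorization $s=s_1s_2$ and concatenate independent samples of the two corresponding sources. This gives (a), and two applications of (E1) give (b).

Let $(q,q')\notin r_xr_y$. For each possible middle state $z$, either $(q,z)\notin r_x$ or $(z,q')\notin r_y$. Treating the other half as auxiliary input, we see that success through $z$ has negligible probability. Summing over $z$ gives (c). ∎

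The next lemma is the main step. A run that avoids all fixed states must follow the group action through a long stretch of the input, and so it reveals information about a product.

**Lemma 6.** *Let $K$ be an $\mathbf H$-perfect subgroup of $\Gamma$ whose elements are all forced at $\ell$. Then $K^\sharp$ is forced at $|Q|n\ell$.*

*Proof.* Let $D_{g,s}$ be the sources for $g\in K$, and fix a default $s_g\in P_g$ for each $g$. Put $L=|Q|n$. A *pattern for $g$* is a random sequence $g_1,\dots,g_L$ made of $|Q|$ independent segments of length $n$. The first segment is drawn from $W_g$ and the others from $W_e$. Let $E_g$ be the source that draws such a pattern and concatenates independent samples $u_i$ of $D_{g_i,s_{g_i}}$.

For $s\in\bigcup_gP_g$, fix $g$ with $s\in P_g$ and draw a pattern for $g$. Since $P_{g_1}\cdots P_{g_L}=P_g$, we can choose $s_i\in P_{g_i}$ with product $s$. Let $D_s$ concatenate independent samples of $D_{g_i,s_i}$. This gives (a).

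The choice of the $s_i$ need not be efficient, because the entire sequence $(g_i,s_i)_i$ can be supplied as auxiliary input. For one pair $(h,s')$ at a time, replace all uses of $D_{h,s'}$ by $D_{h,s_h}$. There are constantly many pairs, so (E1) gives $D_s\approx E_g$. Lemma 4 and (E1) give $E_g\approx E_e$. This proves (b).

For (c), let $(q,q')\notin r_e\mathrm{Fix}(K)r_e$. Suppose that an experiment realizes this transition on some $D_s$ with non-negligible probability. Success can be checked efficiently, so by (E2) the same holds on $E_e$. Let $q=q_0,\dots,q_L$ be the states between the blocks $u_i$.

We claim that, except with negligible probability,
$$q_{i-1}\ r_{g_i}\ q_i\quad\text{for all }i.\tag{1}$$
Fix $g$ and a pair outside $r_g$. For each $j$, choose the index $i$ that is most likely to have $g_i=g$ and to use this pair. Conditioned on $g_i=g$, the block $u_i$ is a sample of $D_{g,s_g}$ independent of the other blocks. Condition (c) for $g$ makes this largest probability negligible. A union bound over the polynomially many indices proves the claim.

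Consider a successful outcome that satisfies (1). By Lemma 3, choose $z_{i-1}\in Z$ with $q_{i-1}\,r_e\,z_{i-1}\,r_{g_i}\,q_i$ for $1\le i\le L$. Then choose $z_L\in Z$ with $z_{L-1}\,r_{g_L}\,z_L\,r_e\,q_L$. We make these choices by table lookup. We have $z_{i-1}\,r_{g_i}\,z_i$, that is,
$$[z_{i-1}]g_i\le[z_i].\tag{2}$$

No class $[z_i]$ is fixed by all of $K$. Otherwise $(z_i,z_i)\in\mathrm{Fix}(K)$, and $q\,r_a\,z_i\,r_b\,q'$ for some $a,b\in K$. Inserting the loops $z_i\,r_{a^{-1}}\,z_i$ and $z_i\,r_{b^{-1}}\,z_i$ would give $q\,r_e\,z_i\,r_e\,q'$, contrary to the choice of $(q,q')$.

Order automorphisms preserve the height of a class, and a strict inequality in (2) increases it. There are therefore fewer than $|Q|$ strict steps, and some segment has equality throughout. Its product is $e$, so it starts and ends in the same class.

It follows that, for some segment and some class $\kappa$ not fixed by $K$, the following event has non-negligible probability: (1) holds, and this segment starts and ends in $\kappa$ with equality in (2) throughout. An experiment can test this event when it receives the segment of the pattern as its sample and builds the string as in $E_e$.

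Choose $h$ with $\kappa h\ne\kappa$. If the segment is drawn from $W_h$, the event is impossible, since it implies that the product of the segment fixes $\kappa$. This contradicts Lemma 4 and (E2). ∎

**Lemma 7.** *If $S$ is not $\mathbf H$-hard, then it passes the $\mathbf H$-test.*

*Proof.* Let $X$ be the set of elements that, for some $c$, are forced at every polynomial length $\ell\ge n^c$ divisible by $\lambda$. It contains $\Sigma$, because $\gamma(A^{m\lambda})=\Sigma$ for all $m\geq 1$. It is closed under products by Lemma 5.

Let $K\subseteq X$ be an $\mathbf H$-perfect subgroup, and take a constant $c$ that works for all its elements. By Lemma 6, $K^\sharp$ is forced at $|Q|\lambda n^{c+1}$. Since $K^\sharp=K^\sharp e$, Lemma 5 gives $K^\sharp\in X$. Thus $\langle\Sigma\rangle\subseteq X$. By Lemma 5 again, each element $x$ listed in Definition 2 is forced at some polynomial length.

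Run $f_j$ on a sample $u$ of one of the sources for $x$. Some state $q$ occurs as $\delta(q_{\rm in},(u,f_j(u)))$ with limiting probability at least $1/|Q|$. Condition (c) gives $q_{\rm in}\,r_x\,q$. By (b), the same state occurs with positive limiting probability on every $D_s$. For all large $j$, the model $f_j$ is correct at this length. Hence $(s,q)\in F$ for all $s\in P_x$, and $x$ is good. ∎

### 3.4 The Classification

**Theorem 1.** *Let $S$ be a regular specification and $\mathbf H$ a group class.*

1. *If $S$ passes the $\mathbf H$-test, then an $\mathrm{FO}[\mathbf H]$ query is a solution of $S$.*
2. *If $S$ fails the $\mathbf H$-test, then $S$ is $\mathbf H$-hard.*

*If membership in $\mathbf H$ is decidable, then the outcome of the test and the query are computable from $S$.*

*Proof.* Item 2 is Lemma 7. For item 1, inputs shorter than $\lambda$ are handled by lookup. Cut any other input $w$ into blocks of length $\lambda$ and a remainder $u$ with $|u|<\lambda$. Label the blocks by their $\gamma$-values and apply the solver for $\Sigma$, obtaining a value $x$.

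The element $y=x\gamma(u)$ is good, and $\alpha(w)\in P_y$. Choose a state $q$ that witnesses goodness. The solver supplies states between the blocks on a path from $q_{\rm in}$ to $q$. By the definition of $\gamma$, each of these transitions is realized by an output, which we find by lookup. The resulting string is correct because $(\alpha(w),q)\in F$. All constructions in Lemma 2 are effective. ∎

**Theorem 2.** *Let $S$ be a regular specification.*

1. *Let $\mathcal C$ be AC⁰ or AC⁰[p], and let $S$ be $\mathcal C$-checkable. It is decidable whether $S$ has a solution in $\mathcal C$. If it does, a uniform solution can be computed. If it does not, there is $\varepsilon>0$ such that, for every $d$ and all large $N$, depth-$d$ circuits with the gates of $\mathcal C$ that are correct on all lengths up to $N$ have total size at least $2^{N^{\varepsilon/d}}$.*
2. *Let $S$ be ACC⁰-checkable and have a solution. Then it has one in uniform NC¹. If it passes the test for solvable groups, it has one in uniform ACC⁰. Otherwise every solution is NC¹-hard under non-uniform ACC⁰ Turing reductions, and under AC⁰ Turing reductions if $S$ is AC⁰-checkable.*

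*Proof.* For item 1, let $\mathbf H$ consist of the trivial groups or the $p$-groups, and apply Theorem 1. Suppose that the test fails. Each group in $\mathcal L$ contains $\mathbb Z_{p'}$ for some prime $p'$, where $p'\ne p$ in the second case.

Take depth-$d$ circuits of total size $\sigma$ that are correct up to length $N$, and put $n=\lfloor N^{1/c}\rfloor$. Substitute them, and circuits for the $\Psi_i$, into the circuit of Definition 3. This adds $n$ bits modulo one of these finitely many primes $p'$, in depth $O(d)$ and size $\sigma n^{O(1)}$. The bound follows from (F3). In particular, there is no solution in $\mathcal C$, so the test decides the question.

For item 2, first let $\mathbf H$ contain all groups. Then $\mathcal L$ is empty, so a solvable specification is not $\mathbf H$-hard. Theorem 1 gives a solution in uniform NC¹. Now let $\mathbf H$ consist of the solvable groups. All groups in $\mathcal L$ are non-solvable, and the remaining claims follow from Theorem 1 and (F4). ∎

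Applying both items to an AC⁰-checkable specification gives the classification stated in the abstract.

**Example 3.** The running example has solutions in AC⁰[2] and in AC⁰[3], but none in AC⁰. Unlike a regular language, a regular task therefore need not have a least sufficient class of groups.

## 4. Specifications That the Model Cannot Check

Theorem 2 decides AC⁰-solvability for AC⁰-checkable specifications. Every nontrivial group class contains some $\mathbb Z_p$. We show that allowing any one of these groups in the checker makes the question undecidable.

### 4.1 Counters and Strict Inequalities

A *two-counter machine* is a finite directed graph with a start vertex and a halting vertex. Each edge is labeled $\mathrm{inc}(c)$, $\mathrm{dec}(c)$ or $\mathrm{zero}(c)$ for a counter $c\in\{1,2\}$. Both counters start at 0. A path is *valid* if it applies $\mathrm{dec}$ only to positive counters and $\mathrm{zero}$ only to counters equal to 0. The machine *halts* if there is a valid path from the start to the halting vertex. The machines that do not halt are not recursively enumerable (Minsky, 1967).

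For a path with $T$ edges, we introduce a unit variable $u$ and variables $l_{c,t},h_{c,t}$ for $c\in\{1,2\}$ and $0\le t\le T$. The initial constraints are $l_{c,0}<u$ and $u<h_{c,0}$. For the $t$th edge and each counter $c$, write $l,h$ for its variables at time $t-1$ and $l',h'$ for those at time $t$. We add these constraints.

| Label of the edge | Constraints for counter $c$ |
|---|---|
| $\mathrm{inc}(c)$ | $l'<l+u,\quad h'>h+u$ |
| $\mathrm{dec}(c)$ | $l>l'+u,\quad h<h'+u$ |
| $\mathrm{zero}(c)$ | $l'<l,\quad h<h',\quad h<u+u$ |
| an instruction for the other counter | $l'<l,\quad h<h'$ |

Each constraint has the form $x<y$, $x<y+z$ or $x>y+u$. We call $x$ its *subject*.

**Lemma 8.** *If the constraints have a solution in nonnegative reals, then the path is valid. If the path is valid, they have a solution in positive integers with $x=y+u+2$ in every constraint $x>y+u$.*

*Proof.* Take a nonnegative solution. The initial constraints give $u>0$. We show by induction that the path is valid so far and that a counter with value $k$ satisfies
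$$l<(k+1)u<h.$$
This holds initially, and each row of the table preserves the inequalities. At a decrement, $(k+1)u>l>u$ gives $k>0$. At a zero test, $(k+1)u<h<2u$ gives $k=0$.

Conversely, let $k_{c,t}$ be the counter values on a valid path. Set
$$u=2T+4,\qquad l_{c,t}=(k_{c,t}+1)u-2(t+1),\qquad h_{c,t}=(k_{c,t}+1)u+2(t+1).$$
These integers are positive. At a zero test we have $h\le u+2T<2u$. In every other constraint the two sides differ by exactly 2, in the required direction. ∎

### 4.2 The Specification

Fix a prime $p$ and a machine $\mathcal M$. We represent each variable by the logarithm of the length of a region of the input.

An input is *well formed* if it consists of nonempty regions
$$u,\quad l_{1,0},h_{1,0},l_{2,0},h_{2,0},\quad\dots,\quad l_{1,T},h_{1,T},l_{2,T},h_{2,T}$$
with the following labels. Each position records which of the five kinds of region it belongs to. The four regions of each time $t\ge1$ record an edge of $\mathcal M$, and these edges form a path from the start to the halting vertex. The path need not be valid. Some positions, including the first of each region, are marked as *headers*. They divide the region into *blocks*, each starting at a header.

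Each position also carries two arbitrary data bits. For a set $J$ of positions, let $a(J)$ and $b(J)$ be the sums modulo $p$ of their first and second data bits. Each constraint gives rise to *challenges*, which consist of a value in $\mathbb F_p$ and an answer region.

| Constraint | Value | Answer region |
|---|---|---|
| $x<y$ | $a(y)$ | $x$ |
| $x<y+z$ | $a(y)\,b(z)$ | $x$ |
| $x>y+u$ | $a(\text{headers of }x)$ | $y$ |
| $x>y+u$ | $a(J)$, one challenge for each block $J$ of $x$ | $u$ |

The model must choose one challenge and answer it. It chooses by writing a *name* at exactly one position, inside the region of the subject. The name specifies a constraint with this subject and a row of the table. In the last row, $J$ is the block containing that position. Each variable is the subject of boundedly many constraints, so finitely many names suffice.

The model also writes a digit from $\mathbb F_p$ at each position. Its answer is correct if the digits in the answer region sum to the value of the chosen challenge.

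Let $S_{\mathcal M}=\{(\Phi,\Psi)\}$, where $\Phi$ says that the input is well formed and $\Psi$ says that a challenge is chosen and answered correctly. Each constraint involves only $u$ and regions of at most two consecutive times. Hence $\Phi$ is first-order over the ordering, and $\Psi$ is first-order over the ordering with counting modulo $p$. So $S_{\mathcal M}$ is regular and AC⁰[p]-checkable. It always has a uniform AC⁰[p] solution, which computes the value of the challenge for $u<h_{1,0}$ and writes it down.

### 4.3 Undecidability

Every function $g\colon\{0,1\}^m\to\mathbb F_p$ is represented by a unique multilinear polynomial.

**Lemma 9.** *If $g$ has a decision tree of depth $\tau$, then its polynomial has at most $\tau$ monomials of degree 1 and at most $2\tau^2$ monomials of degree 2.*

*Proof.* Write $e_i$ for the unit vectors. The coefficient of $X_i$ is $g(e_i)-g(0)$, which vanishes unless the tree reads $X_i$ on input $0$.

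The coefficient of $X_iX_j$ is $g(e_i+e_j)-g(e_i)-g(e_j)+g(0)$. If it is nonzero, then one of the two variables, say $X_i$, is read on input $0$. Moreover, $X_j$ is read on input $0$ or on input $e_i$, since otherwise the terms cancel in pairs. This leaves at most $\tau\cdot2\tau$ choices. ∎

**Theorem 3.** *Let $p$ be a prime and $\mathcal M$ a two-counter machine.*

1. *If $\mathcal M$ does not halt, then $S_{\mathcal M}$ has a solution in uniform AC⁰.*
2. *If $\mathcal M$ halts, then no constant-depth circuits of size $2^{N^{o(1)}}$ without group gates solve $S_{\mathcal M}$.*

*Consequently, it is undecidable whether a regular specification has a solution in AC⁰, uniform or not. The specifications that have one are not recursively enumerable. This holds already for specifications that are both checkable and solvable in AC⁰[p].*

*Proof.* Suppose that $\mathcal M$ does not halt, and consider a well-formed input. Write $|x|$ for the length of region $x$. By Lemma 8, the numbers $\log|x|$ violate some constraint. Regions are intervals, so first-order logic with arithmetic can compare products of their lengths and select the first violated constraint. We number the positions of each region from 0, and write $a_i,b_i$ for the data bits. All digits not mentioned below are 0.

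- If $x<y$ is violated, then $|x|\ge|y|$. Copy the first data bits of $y$ into $x$.
- If $x<y+z$ is violated, then $|x|\ge|y||z|$. For positions $i$ of $y$ and $j$ of $z$, write $a_ib_j$ at position $i|z|+j$ of $x$.
- If $x>y+u$ is violated, then $|x|\le|y||u|$. If some block of $x$ has length at most $|u|$, copy the first data bits of the first such block into $u$. Otherwise the headers of $x$ are more than $|u|$ apart. For each header $i$, write $a_i$ at position $\lfloor i/|u|\rfloor$ of $y$. These positions are distinct and less than $|y|$.

In each case we name the corresponding challenge, and the answer is correct. The construction is first-order with arithmetic, which proves item 1.

Now suppose that $\mathcal M$ halts. Fix a valid halting path and the integer solution from Lemma 8. For a large $n$, give each region $x$ length $n^x$. If $x$ is the subject of a constraint $x>y+u$, divide it into $n^{y+1}$ blocks of length $n^{u+1}$. Other regions have a single block. The total length $N$ is polynomial in $n$, and only the data bits remain variable.

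The value of every challenge is now a product of $k\in\{1,2\}$ sums over disjoint sets $V_1,\dots,V_k$ of variables. Inspecting the table, we find
$$|V_i|\ge n\qquad\text{and}\qquad |V_1|\cdots|V_k|\ge nR,\tag{3}$$
where $R$ is the length of the answer region.

Suppose that a circuit of constant depth and size $2^{N^{o(1)}}$ is correct on these inputs. Apply (F5), which leaves each variable free with some probability $\rho\ge n^{-o(1)}$. There are polynomially many sets $V_i$. By (3) and a Chernoff bound, with probability $1-o(1)$ each retains at least $\rho|V_i|/2$ free variables. Fix a restriction for which this holds and each output letter has a decision tree of depth $\tau\le n^{o(1)}$.

Complete the restriction arbitrarily and find the position that carries the name. Fix only the at most $\tau$ variables that its tree reads on this completion. On all remaining inputs this position carries the same name. Since the circuit is correct, it always chooses the same challenge. For large $n$, each set $V_i$ of that challenge still has at least $\rho|V_i|/4$ free variables.

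By (3), the polynomial for the value has at least $(\rho/4)^2nR=n^{1-o(1)}R$ monomials of degree $k$. By Lemma 9, the polynomial for the sum of the $R$ answer digits has at most $2\tau^2R\le n^{o(1)}R$ such monomials. Correctness requires these polynomials to be equal, which is impossible for large $n$. This proves item 2.

The remaining claims follow because $S_{\mathcal M}$ is computable from $\mathcal M$. ∎

## 5. Applications

**Runs and local constraints.** For a nondeterministic automaton, let $\Phi$ say that the input is accepted and let $\Psi$ say that the output is an accepting run. The sentence $\Psi$ is first-order, so Theorem 2 classifies the problem of finding a run for every automaton. The same holds for every labeling problem given by constraints on adjacent positions. Any regular task becomes AC⁰-checkable if the model must also output the run of the checking automaton. Thus the existence of an AC⁰ model that certifies its answers in this way is always decidable, whereas the existence of an AC⁰ model is not.

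**Choosing a logic.** Suppose that the input is over $\{a,b\}$, and we must color the $a$'s with three colors so that successive $a$'s differ. Lemma 1 gives a uniform AC⁰ solution: cut them into pairs and triples, and color these $1,2$ and $1,2,3$. No first-order query using only the ordering and positions modulo a fixed $m$ is correct. By the usual Ehrenfeucht–Fraïssé argument, it gives equal colors to two successive $a$'s in the middle of a long string $(ab^{m-1})^k$. Yet this weaker logic, with arbitrary $m$, defines all regular languages in AC⁰ (Barrington et al., 1992). Outlines for search tasks therefore need more arithmetic than outlines for languages.

**Threshold circuits.** Assume that non-uniform TC⁰ differs from NC¹. If a regular task is both checkable and solvable by constant-depth, polynomial-size threshold circuits, then (F4) shows that it is not hard for the class of solvable groups in the sense of Definition 3. Theorem 1 then gives a uniform ACC⁰ solution. For these tasks, modular counting can replace both threshold gates and non-uniformity.

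**The size of counter-examples.** Jordan and Kaiser observed that correctness on small examples tends to persist. For an AC⁰-checkable task with no AC⁰ solution, Theorem 2 gives a bound of this kind. Depth-$d$ circuits of total size $\sigma$ can be correct only up to length $(\log\sigma)^{O(d)}$. In contrast, the query in the proof of Theorem 3 is correct exactly if $\mathcal M$ does not halt. The length of its first counter-example has no computable bound.

## 6. Conclusions and Future Work

For regular tasks that can be checked in AC⁰ or AC⁰[p], we obtained a learner that always stops. It either returns a model in that class which is correct on all sizes, or establishes that the class contains none. For ACC⁰ the same holds unless ACC⁰ equals NC¹. For arbitrary regular tasks, no such learner exists for AC⁰.

Several questions remain. We have not determined the complexity of the test, which works in a monoid of exponential size. Our undecidability proof uses random restrictions, and we do not know whether solvability in AC⁰[p] or ACC⁰ is decidable without the checking assumption. Finally, the queries from Lemma 2 can be large. It would be useful to run the test first, and then use a solver-based learner to search for a short query in a class that is known to contain a solution.
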